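\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{Critical exponents for sampled a posteriori bounds\\ in the Uncertain Volatility Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The a posteriori upper bound of Abbas-Turki, Chassagneux, Lemor, Loeper and Sananes for the Uncertain Volatility Model is the value of a control problem. It can cease to be a bound when that problem is solved approximately. We determine how far the control problem can be replaced by sampling, for nondegenerate models and candidates that match the payoff at maturity. The answer depends on the sum $\Delta$ of the squared half-widths of the correlation bands and of the relative variance bands. The $L^p$ norm of the residual under one Black--Scholes law controls the a posteriori correction, with an explicit dimension-free constant, as soon as $p-1-\log p$ exceeds an entropy radius of the uncertainty set. This radius is $O(\Delta)$ for fixed ellipticity constants. Conversely, we construct smooth payoffs and candidates showing that no sampling law fixed in advance works for $1\le p<\Delta/102$. The same bounds hold for the exponent with which the Gamma error controls the duality gap. Finally, for fixed ellipticity constants, bounded residuals and black-box access to the payoff and the candidate, certifying the price from above to a small tolerance $\tau$ takes $\tau^{-\Theta(1+\Delta)}$ queries, uniformly in the number of assets.
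\end{abstract}

\section{Introduction}

This work concerns the cost of a guaranteed upper bound for a European option price in the Uncertain Volatility Model (UVM) of \cite{ALP95}. The volatilities and correlations of $d$ assets are only known to lie in given bands, and the price is the largest expected discounted payoff over all adapted choices within them. Simulating any one choice gives a lower bound. An upper bound has to account for all of them.

Abbas-Turki, Chassagneux, Lemor, Loeper and Sananes \cite{ACLLS} bound the price by the value of a smooth candidate plus a correction. The correction is the supremum, over all controls, of the expected Black--Scholes--Barenblatt residual of the candidate. They point out \cite[Section~4.4]{ACLLS} that a numerically optimized control underestimates this supremum, so the number actually computed need not be an upper bound. The duals of \cite{HLR16,BdF26} also contain a global maximization. In contrast, the residual is easy to average under a constant-coefficient model. This is how the physics-informed candidates of \cite{ACLLS} are trained and validated.

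To pass from such an average to the supremum, one needs an estimate of occupation measures. Krylov's estimate \cite[Chapter~2]{Kry80} uses the $L^{d+1}$ norm, and Fabes and Stroock \cite{FS84} showed that exponents of this kind improve slightly under uniform ellipticity. The sharp exponents in the elliptic maximum estimate conjectured by Pucci were recently obtained in \cite{CTW26,HW26}, for rotation-invariant classes of coefficients. However, an occupation estimate in an unweighted space-time $L^p$ norm requires $p>1+d/2$ already for Brownian motion, however narrow the bands. Conditions of Cordes type \cite{MPS00} give an $L^2$ theory, but only for small oscillations of the coefficients.

Our aim is to find the order of the exponent that the bands of the UVM require, and the resulting cost of certification. We assume that every admissible covariance matrix is positive definite. In the statements about residuals, we also assume that the candidate equals the payoff at maturity. The relevant parameter is
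\[
\Delta=\sum_i\left(\frac{(\sigma^i_{\max})^2-(\sigma^i_{\min})^2}{(\sigma^i_{\max})^2+(\sigma^i_{\min})^2}\right)^2
+\sum_{i<j}\left(\frac{\rho^{ij}_{\max}-\rho^{ij}_{\min}}2\right)^2 .
\]

We first prove an occupation estimate in which the dimension does not appear (Theorem~\ref{thm:occupation}). Suppose that the covariance $c$ of an It\^o process with bounded drift satisfies $\Tr c-d-\log\det c\le K$. Then its occupation measure is controlled by the $L^p$ norm under the Brownian occupation measure, for every $p>1$ with
\[
p-1-\log p>K.
\]
This threshold is optimal as a function of $K$. In the UVM, the estimate gives an upper bound on the price that involves no control problem, with an exponent $O(1+\Delta)$ for fixed ellipticity constants.

We then show that this order cannot be improved for any nondegenerate family of bands. We construct controls that steer the assets into a thin random set, and we hide a smooth payoff and a candidate on that set. It follows that the $L^p$ norm of the residual, under any law chosen independently of the payoff and the candidate, fails to bound the error when $1\le p<\Delta/102$. The same is true of the $L^p$ error in the Gamma as a bound on the duality gap (Theorem~\ref{thm:exponent}). The construction also applies to adaptive randomized algorithms that know the payoff and the candidate only through pointwise values and derivatives. For bounded residuals and fixed ellipticity constants, the optimal number of queries at a small tolerance $\tau$ is $\tau^{-\Theta(1+\Delta)}$ (Theorem~\ref{thm:queries}). The lower bounds on residuals and queries are worst-case over payoffs, and we do not determine the optimal constants in front of $\Delta$.

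Several ingredients come from earlier work. The function $\Tr c-d-\log\det c$ is twice the integrand of Gantert's specific relative entropy \cite{Gan91}. The occupation estimate uses the Wasserstein projection under a density constraint \cite{DMSV16}, which we construct with the auxiliary point of \cite{CM10}. This projection plays the part of a Calder\'on--Zygmund decomposition in an argument of Gehring type \cite{Geh73}. The idea of obtaining a dimension-free decomposition from an obstacle problem appears, for Riesz transforms, in \cite{OSS26}. The lower bound is a quantitative relative of the singular transition probabilities of Fabes and Kenig \cite{FK81}.

\bigskip
Section~\ref{sec:uvm} recalls the model and the bound of \cite{ACLLS}. Section~\ref{sec:upper} contains the occupation estimate and its consequences. Section~\ref{sec:lower} contains the construction and the lower bounds. Section~\ref{sec:example} evaluates the constants for uncorrelated assets.

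\paragraph{Notation.}
We write $\|\cdot\|_F$ for the Frobenius norm, $\gamma$ for the standard Gaussian measure on $\R^d$, and $\mathcal W_2$ for the quadratic Wasserstein distance. The letter $\xi$ denotes a random vector of law $\gamma$, independent of all other variables. For a positive definite $d\times d$ matrix $c$, set
\[
S(c)=\Tr c-d-\log\det c\ge0 .
\]
For $K\ge0$, let $p(K)$ be the solution in $[1,\infty)$ of $p-1-\log p=K$. The inequality $e^x\ge1+x+x^2/2$ at $x=\sqrt{2K}$ gives
\begin{equation}\label{eq:pK}
p(K)\le1+\sqrt{2K}+K .
\end{equation}

\section{The Uncertain Volatility Model}\label{sec:uvm}

Fix $d\ge1$, $T>0$, $r\ge0$, an initial log-price $y_0\in\R^d$, and bounds $0<\sigma^i_{\min}\le\sigma^i_{\max}$ and $-1\le\rho^{ij}_{\min}\le\rho^{ij}_{\max}\le1$. Let $A$ be the set of matrices $a\in\R^{d\times d}$ such that $aa^\top=\diag(\sigma)\rho\diag(\sigma)$, where the vector $\sigma$ and the correlation matrix $\rho$ respect these bounds. We keep the standing assumptions of \cite{ACLLS}.
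\begin{enumerate}[label=\textbf{(H\arabic*)},leftmargin=*]
\item Payoffs $g:(0,\infty)^d\to\R$ are locally Lipschitz, and $g$ and $\nabla g$ grow at most polynomially.
\item $A\neq\emptyset$, and $aa^\top$ is positive definite for all $a\in A$.
\end{enumerate}
Since $A$ is compact, there is $\kappa\ge1$ such that
\[
\kappa^{-1}I\le T\,aa^\top\le\kappa I,\qquad a\in A .
\]
We write $C_\kappa$ for positive constants that depend only on $\kappa$. In particular, they do not depend on $d$.

Let $B$ be a $d$-dimensional Brownian motion. A control is an $A$-valued process $\alpha$ that is progressively measurable for the filtration of $B$. The log-price and the option price are
\[
Y^\alpha_t=y_0+\int_0^tb(\alpha_s)\,ds+\int_0^t\alpha_s\,dB_s,
\qquad
W_0=\sup_\alpha\E\big[e^{-rT}g(e^{Y^\alpha_T})\big],
\]
where $b(a)=r\mathbf 1-\frac12((aa^\top)^{ii})_{i\le d}$. We denote the value function by $W(t,y)$, so that $W_0=W(0,y_0)$.

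A \emph{candidate} is a function $w\in\mathcal C^0([0,T]\times\R^d)\cap\mathcal C^{1,2}([0,T)\times\R^d)$ such that, for some $C$,
\[
|w|+\sqrt{T-t}\,\big(|\partial_tw|+|\nabla w|+\|\nabla^2w\|_F\big)\le Ce^{C|y|}.
\]
The pair $(g,w)$ is \emph{matched} if $w(T,y)=g(e^y)$ for all $y$. With $H^\star[\Gamma]=\max_{a\in A}\Tr[\Gamma aa^\top]$, set
\begin{gather*}
\Gamma_w=\tfrac12\big(\nabla^2w-\diag(\nabla w)\big),\qquad
F(w)(t,y,a)=H^\star[\Gamma_w(t,y)]-\Tr[\Gamma_w(t,y)aa^\top],\\
R_w=Te^{-rt}\Big(\partial_tw+r(\mathbf 1^\top\nabla w-w)+H^\star[\Gamma_w]\Big).
\end{gather*}
Thus $R_w$ is the residual of \cite{ACLLS}, discounted and expressed in units of price. Let $\mu^\alpha$ be the occupation law, defined by $\int f\,d\mu^\alpha=\frac1T\E\int_0^Tf(t,Y_t^\alpha)\,dt$. The two dual quantities of \cite{ACLLS} are
\begin{align*}
\mathcal D(w)&=\sup_\alpha\E\Big[e^{-rT}g(e^{Y_T^\alpha})+\int_0^Te^{-rt}F(w)(t,Y^\alpha_t,\alpha_t)\,dt\Big],\\
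\varepsilon(w)&=\sup_\alpha\Big\{e^{-rT}\E\big[g(e^{Y_T^\alpha})-w(T,Y^\alpha_T)\big]+\int R_w\,d\mu^\alpha\Big\}.
\end{align*}
As in \cite[Proposition~3.2]{ACLLS}, It\^o's formula and $F(w)\ge0$ give
\begin{equation}\label{eq:source}
W_0\le\mathcal D(w)=w(0,y_0)+\varepsilon(w).
\end{equation}

We measure the bands by
\[
\omega_i=\frac{(\sigma^i_{\max})^2-(\sigma^i_{\min})^2}{(\sigma^i_{\max})^2+(\sigma^i_{\min})^2},\quad
\omega_{ij}=\frac{\rho^{ij}_{\max}-\rho^{ij}_{\min}}2,\quad
\Delta_\sigma=\sum_i\omega_i^2,\quad
\Delta_\rho=\sum_{i<j}\omega_{ij}^2 ,
\]
and we put $\Delta=\Delta_\sigma+\Delta_\rho$ and $\Delta_*=\max(\Delta_\sigma,\Delta_\rho)\ge\Delta/2$.

Given a reference coefficient $a_0\in A$, let $\Sigma_0=a_0a_0^\top$ and let $\nu_0=\mu^{a_0}$ be the Black--Scholes occupation law. We use the normalized variables
\begin{equation}\label{eq:normalized}
(t,z)\in[0,1]\times\R^d\ \longleftrightarrow\ \big(Tt,\ y_0+b(a_0)Tt+(T\Sigma_0)^{1/2}z\big).
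\end{equation}
In these variables the state is an It\^o process $Z^\alpha$ started at $0$, with drift and covariance
\[
\beta(a)=\sqrt T\,\Sigma_0^{-1/2}\big(b(a)-b(a_0)\big),\qquad
c(a)=\Sigma_0^{-1/2}aa^\top\Sigma_0^{-1/2}.
\]
It is a Brownian motion when $\alpha\equiv a_0$. For $\eta\in(0,\infty]$, define the entropy radius
\[
K_\eta=\max_{a\in A}\big\{S(c(a))+|\beta(a)|^2/\eta\big\}.
\]

The \emph{midpoint model} has its variances and correlations at the centers of their bands.

\begin{lemma}\label{lem:bands}
The midpoint model is admissible. When it is the reference, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all $a\in A$, we have $\kappa^{-2}I\le c(a)\le\kappa^2I$ and
$\|c(a)-I\|_F^2+S(c(a))+|\beta(a)|^2\le C_\kappa\Delta$.
\item There are finitely many unit vectors $k_j\in\R^d$ and numbers $\varpi_j\in[0,1]$, with $\sum_j\varpi_j^2=\Delta_*$, such that for every choice of signs $s=(s_j)$ there is $a(s)\in A$ satisfying
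\[
k_j^\top c(a(s))k_j=1+\varpi_js_j,\qquad |k_j\cdot\beta(a(s))|\le\tfrac12\sqrt\kappa\,\varpi_j\qquad\text{for all }j .
\]
\end{enumerate}
\end{lemma}

See Appendix~\ref{app} for the proof.

\section{A posteriori error control by sampling}\label{sec:upper}

We first compare the occupation measure of a general It\^o process with that of Brownian motion. We then apply the comparison to the residual and to the Gamma of a candidate.

\subsection{A dimension-free occupation estimate}

Fix $\lambda>1$. For a probability measure $m$ on $\R^d$ with finite second moment, set
\[
J(m)=\inf\big\{\mathcal W_2^2(m,n):\ n\text{ a probability measure},\ n\le\lambda\gamma\big\}.
\]
The next lemma produces a set $O$ on which the density of $m$ has mean $\lambda$, and off which it is at most $\lambda$. Hessians of semiconcave functions are taken almost everywhere, in the sense of Aleksandrov.

\begin{lemma}\label{lem:projection}
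Let $m=q\gamma$ be a probability measure with $q>0$ and finite second moment. There is a function $\psi:\R^d\to[0,\infty)$ of at most quadratic growth, with $\frac12|u|^2-\psi(u)$ convex, such that the following hold with $O=\{\psi>0\}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $J(m)=\int|\nabla\psi|^2dm$, and $J(m)-J(m')\le2\int\psi\,d(m-m')$ for every probability measure $m'$ with finite second moment.
\item Almost everywhere outside $O$, we have $\nabla\psi=0$, $\nabla^2\psi=0$ and $q\le\lambda$.
\item $m(O)=\lambda\gamma(O)$, and almost everywhere in $O$,
\[
\log(q/\lambda)=u\cdot\nabla\psi-\tfrac12|\nabla\psi|^2+\log\det(I-\nabla^2\psi).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Add an isolated point $\partial$ to $\R^d$. Transport $m+(\lambda-1)\delta_\partial$ to $\lambda\gamma$, with cost $\mathsf c(u,z)=\frac12|u-z|^2$ for $u\in\R^d$ and $\mathsf c(\partial,z)=0$. The minimal cost is $J(m)/2$. The cost is continuous, nonnegative, and bounded by a sum of integrable functions of each variable. By Kantorovich duality \cite[Theorem~5.10]{Vil09}, there are an optimal plan and integrable potentials $\psi,\chi$ such that
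\[
\psi(u)=\inf_z\{\mathsf c(u,z)-\chi(z)\},\qquad
\psi(u)+\chi(z)=\mathsf c(u,z)\quad\text{a.e.\ for the plan}.
\]
Normalize them by $\psi(\partial)=0$. Then $\chi\le0$, and hence $\psi\ge0$. The formula for $\psi$ shows that it has at most quadratic growth and that $\phi=\frac12|\cdot|^2-\psi$ is convex.

The part of the plan that starts in $\R^d$ is carried by the subdifferential of $\phi$. It is therefore induced by the map $\nabla\phi=\mathrm{id}-\nabla\psi$, which gives the first claim in (a). For any probability measure $n'\le\lambda\gamma$, the inequality $\chi\le0$ yields
\[
\tfrac12\mathcal W_2^2(m',n')\ge\int\psi\,dm'+\lambda\int\chi\,d\gamma .
\]
For $m'=m$ the right-hand side equals $J(m)/2$. This proves (a).

Let $n\le\lambda\gamma$ be the image of $m$ under $\nabla\phi$. The measure $\lambda\gamma-n$ is supplied from $\partial$, so it is carried by $\{\chi=0\}$. Since $0\le\psi(z)\le-\chi(z)$, this set is disjoint from $O$. Thus $n=\lambda\gamma$ on $O$.

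The function $\psi$ vanishes on $O^c$. Hence $\nabla\psi$ and $\nabla^2\psi$ vanish at every density point of $O^c$ at which $\psi$ has a second-order expansion. The Lebesgue densities of $m$ and $n$ satisfy the Monge--Amp\`ere equation \cite[Theorem~4.4]{McC97}
\[
m(u)=n(\nabla\phi(u))\det\nabla^2\phi(u)\qquad m\text{-a.e.}
\]
Consequently $m=n\le\lambda\gamma$ on $O^c$, which proves (b). It also follows that $\nabla\phi$ sends $m|_O$ to $n-m|_{O^c}=\lambda\gamma|_O$. So $m(O)=\lambda\gamma(O)$, and on $O$ the equation reads
\[
q(u)e^{-|u|^2/2}=\lambda e^{-|u-\nabla\psi(u)|^2/2}\det(I-\nabla^2\psi(u)).
\]
Taking logarithms gives (c).
\end{proof}

\begin{theorem}[Occupation estimate]\label{thm:occupation}
Let $K\ge0$ and $\eta\in(0,\infty)$. Let $Z$ be an It\^o process in $\R^d$ with $Z_0=0$, whose drift $\beta_t$ and positive definite covariance $c_t$ satisfy
\begin{equation}\label{eq:constraint}
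S(c_t)+|\beta_t|^2/\eta\le K,\qquad t\in[0,1].
\end{equation}
Then, for every $p>p(K)$ and every Borel function $f\ge0$,
\begin{equation}\label{eq:occupation}
\E\int_0^1f(t,Z_t)\,dt\le C_p\Big(\E\int_0^1f(t,B_t)^p\,dt\Big)^{1/p},
\qquad C_p=\Big(\frac{2e^\eta p}{p-p(K)}\Big)^{1-1/p}.
\end{equation}
\end{theorem}

\begin{proof}
By continuity in $K$, we may assume that $K>0$. Write $p_0=p(K)>1$. Fix $\delta>0$ and let $m_t=q_t\gamma$ be the law of
\[
U_t=\frac{Z_t+\sqrt\delta\,\xi}{\sqrt{t+\delta}} .
\]
The density $q_t(u)$ is positive and jointly continuous. Fix $x>1/p_0$, take $\lambda=p_0x$, and put $J_t=J(m_t)$. Then $J_0=0$, and $t\mapsto J_t$ is continuous because $\sqrt J$ is $1$-Lipschitz for $\mathcal W_2$.

\medskip\noindent\emph{Step 1: a differential inequality.}
Fix $t\in(0,1]$, write $\ell=t+\delta$, and take $\psi$ and $O$ from Lemma~\ref{lem:projection} applied to $m_t$. The function
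\[
\Psi(s,z)=\E\,\psi\big((z+\sqrt\delta\,\xi)/\sqrt{s+\delta}\big)
\]
is smooth, and its derivatives have polynomial growth. Set
\[
G=\partial_s\Psi+\max_{(c,\beta)}\big\{\beta\cdot\nabla\Psi+\tfrac12\Tr[c\nabla^2\Psi]\big\},
\]
where the maximum is over the compact set defined by \eqref{eq:constraint}. The function $G$ is continuous with polynomial growth. By Lemma~\ref{lem:projection}(a) and It\^o's formula, $J_t-J_s\le2\E\int_s^tG(s',Z_{s'})\,ds'$ for $s<t$. Hence
\[
D^-J_t:=\limsup_{s\uparrow t}\frac{J_t-J_s}{t-s}\le2\E\,G(t,Z_t).
\]
The singular part of the distributional Hessian of $\psi$ is nonpositive. Differentiating under the expectation that defines $\Psi$, we therefore get $\ell\,D^-J_t\le\E\,Q(U_t)$, where
\[
Q(u)=-u\cdot\nabla\psi+\max_{(c,\beta)}\big\{2\sqrt\ell\,\beta\cdot\nabla\psi+\Tr[c\nabla^2\psi]\big\}.
\]

By Lemma~\ref{lem:projection}(b), $Q=0$ almost everywhere outside $O$. Almost everywhere in $O$, the matrix $M=I-\nabla^2\psi$ is positive definite, and $S(c^{1/2}Mc^{1/2})\ge0$ gives
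\[
\Tr[c\nabla^2\psi]=\Tr c-\Tr[cM]\le S(c)-\log\det M .
\]
Moreover, $2\sqrt\ell\,\beta\cdot\nabla\psi\le|\beta|^2/\eta+\eta\ell|\nabla\psi|^2$. With Lemma~\ref{lem:projection}(c), these inequalities yield
\[
Q\le K-\log(q_t/\lambda)+(\eta\ell-\tfrac12)|\nabla\psi|^2\qquad\text{a.e.\ in }O .
\]
Integrating against $m_t$, we obtain
\begin{equation}\label{eq:dini}
\ell\,D^-J_t+(\tfrac12-\eta\ell)J_t\le\int_Oq_t\big(K-\log(q_t/\lambda)\big)\,d\gamma .
\end{equation}

\medskip\noindent\emph{Step 2: integration in time.}
We have $K-\log(q_t/\lambda)=p_0-1-\log(q_t/x)$ and $\int_Oq_t\,d\gamma=p_0x\,\gamma(O)$. The right-hand side of \eqref{eq:dini} is thus $\int_Ok(q_t)\,d\gamma$, with
\[
k(q)=p_0(q-x)-q\log(q/x).
\]
The function $k$ vanishes at $x$ and increases on $[0,xe^{p_0-1}]$, an interval that contains $[0,\lambda]$. Since $q_t\le\lambda$ outside $O$,
\[
\int_Ok(q_t)\,d\gamma\le\Lambda(t):=\int_{\{q_t>x\}}k(q_t)\,d\gamma .
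\]
Therefore \eqref{eq:dini} implies
\[
D^-\big(\sqrt{t+\delta}\,e^{-\eta t}J_t\big)\le(t+\delta)^{-1/2}e^{-\eta t}\Lambda(t),\qquad t\in(0,1].
\]
The map $q\mapsto k(q)\mathbf 1_{q>x}$ is continuous and bounded above. By Fatou's lemma, $\Lambda$ is upper semicontinuous, so it is a decreasing limit of continuous functions. A continuous function whose Dini derivative $D^-$ is everywhere nonpositive is nonincreasing. We may therefore integrate the last inequality over $[0,1]$.

Let $\langle\cdot\rangle$ denote integration against $\varrho(t)\,dt\,\gamma(du)$, where $\varrho$ is the probability density on $[0,1]$ proportional to $(t+\delta)^{-1/2}e^{-\eta t}$. Since $J_0=0\le J_1$, we conclude that
\begin{equation}\label{eq:reverse}
\big\langle q\log^+(q/x)\big\rangle\le p_0\big\langle(q-x)^+\big\rangle\qquad\text{for all }x>1/p_0 .
\end{equation}

\medskip\noindent\emph{Step 3: higher integrability.}
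Define
\[
\mathcal I(x)=\int_x^\infty\big\langle(q-y)^+\big\rangle\frac{dy}y=\big\langle q\log^+(q/x)-(q-x)^+\big\rangle,
\qquad\theta_0=\frac1{p_0-1}.
\]
By \eqref{eq:reverse}, $\mathcal I$ is finite and $\theta_0\mathcal I(x)\le-x\mathcal I'(x)\le1$ for $x\ge1$. Hence $\mathcal I(x)\le x^{-\theta_0}/\theta_0$ for $x\ge1$. With $\theta=1/(p-1)<\theta_0$, an integration by parts gives
\[
\frac{\langle q^{1+\theta}\rangle}{\theta(1+\theta)}
=\int_0^\infty\big\langle(q-x)^+\big\rangle x^{\theta-1}dx
\le\frac1\theta+\mathcal I(1)+\theta\int_1^\infty\mathcal I(x)x^{\theta-1}dx
\le\frac1\theta+\frac1{\theta_0-\theta}.
\]
In other words, $\langle q^{p/(p-1)}\rangle\le p/(p-p_0)$. Since $\varrho\ge e^{-\eta}/(2\sqrt{1+\delta})$, H\"older's inequality yields
\[
\E\int_0^1f(t,\sqrt t\,U_t)\,dt\le\sqrt{1+\delta}\;C_p\Big(\E\int_0^1f(t,B_t)^p\,dt\Big)^{1/p}.
\]
As $\delta\downarrow0$, we have $\sqrt t\,U_t\to Z_t$. This proves \eqref{eq:occupation} for bounded continuous $f$. Such functions are dense in $L^p$ of the sum of the two occupation measures, so the estimate extends to bounded Borel $f$. Monotone convergence completes the proof.
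\end{proof}

\begin{remark}
For every $d\ge1$ and $K>0$, the estimate fails at $p=p(K)$, whatever the constant. Indeed, put $p_0=p(K)$ and take $\beta=0$ and $c=\diag(p_0,1,\dots,1)$, so that $S(c)=K$. The density of $Z_t$ with respect to the law of $B_t$ is $p_0^{-1/2}\exp\big((1-1/p_0)z_1^2/(2t)\big)$. Its power $p_0/(p_0-1)$ is not integrable.
\end{remark}

\subsection{Sampled bounds induced by a candidate}

Let $D_A=\max_{a,a'\in A}\|aa^\top-a'a'^\top\|_F$. Norms of matrix fields are $L^p$ norms of the Frobenius norm.

\begin{proposition}[Upper bounds without a control problem]\label{prop:sampled}
Let $a_0\in A$, $\eta\in(0,\infty)$ and $p>p(K_\eta)$, and let $C_p$ be given by \eqref{eq:occupation} with $K=K_\eta$. For every matched pair $(g,w)$ and every $m\in\R$,
\begin{equation}\label{eq:sampled}
W_0-w(0,y_0)\le\varepsilon(w)\le m+C_p\big\|(R_w-m)^+\big\|_{L^p(\nu_0)} .
\end{equation}
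For every payoff and every candidate, matched or not,
\begin{equation}\label{eq:gamma}
0\le\mathcal D(w)-W_0\le C_p\,TD_A\,\|\Gamma_w-\Gamma_W\|_{L^p(\nu_0)} .
\end{equation}
\end{proposition}

\begin{proof}
Theorem~\ref{thm:occupation}, applied to $Z^\alpha$, gives $\int f\,d\mu^\alpha\le C_p\|f\|_{L^p(\nu_0)}$ for every control $\alpha$ and every $f\ge0$. Taking $f=(R_w-m)^+$ and using \eqref{eq:source} proves \eqref{eq:sampled}.

Under (H1) and (H2), $W$ is of class $\mathcal C^{1,2}$ before maturity. The proof of \cite[Proposition~3.1]{ACLLS} shows that, for every control,
\[
W_0=\E\Big[e^{-rT}g(e^{Y_T^\alpha})+\int_0^Te^{-rt}F(W)(t,Y_t^\alpha,\alpha_t)\,dt\Big].
\]
Since $F(w)-F(W)\le D_A\|\Gamma_w-\Gamma_W\|_F$, the choice $f=\|\Gamma_w-\Gamma_W\|_F$ proves \eqref{eq:gamma}.
\end{proof}

\begin{remark}
For an unmatched pair, \eqref{eq:sampled} holds after adding $e^{-rT}\sup_y\big(g(e^y)-w(T,y)\big)$ to its right-hand side. We do not claim a sampled bound for this term. At a fixed time, the law of a nondegenerate diffusion can be singular \cite{FK81}.
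\end{remark}

\section{Lower bounds}\label{sec:lower}

Throughout this section, the reference is the midpoint model. We first steer the state into a thin random set and then build payoffs and candidates on that set. The lower bounds on the exponent and on the number of queries follow.

\subsection{Steering into a thin random set}

At each dyadic scale, the control uses the $j$-th uncertain parameter to slow the state near the crests of a plane wave in direction $k_j$. This creates a bias of order $\varpi_j$. The squares of these biases add up over parameters and scales.

\begin{proposition}[A thin target]\label{prop:target}
Assume $\Delta\ge1$. Let $n\ge C_\kappa$ be an integer and $\delta=2^{-n}$. There are a random parameter $\vartheta$, independent of $B$, and a closed set $E\subset\R^d$ and a control $\alpha$ depending on $\vartheta$, such that
\[
\sup_{z\in\R^d}\Pp(z\in E)\le\delta^{\Delta_*/51},\qquad
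\Pp\big(Z_1^\alpha+\sqrt\delta\,\xi\in E\big)\ge1/C_\kappa .
\]
\end{proposition}

\begin{proof}
Take $k_j$, $\varpi_j$ and $a(s)$ from Lemma~\ref{lem:bands}. Let the phases $\vartheta_{mj}$, $1\le m\le n$, be independent and uniform on $\R/2\pi\mathbb Z$. Set
\[
\Phi_m(z)=\sum_j\varpi_j\cos\big(2^{m/2}k_j\cdot z+\vartheta_{mj}\big),\qquad
\Phi=\sum_{m=1}^n\Phi_m,\qquad
E=\{\Phi\ge\theta n\Delta_*\},
\]
where $\theta=\sqrt{(\log2)/51}$. Note that $\theta<1/(\pi e)$, because $\pi^2e^2\log2<50.6$. A uniform phase satisfies $\E e^{x\cos\vartheta_{mj}}\le e^{x^2/4}$. For fixed $z$, Markov's inequality therefore gives
\[
\Pp(z\in E)\le e^{-2\theta^2n\Delta_*}\,\E e^{2\theta\Phi(z)}\le e^{-\theta^2n\Delta_*}=\delta^{\Delta_*/51}.
\]

\medskip\noindent\emph{Step 1: the control.}
We work in normalized time, write $Z=Z^\alpha$, and set $t_m=1-2^{-m}$. On $[t_{m-1},t_m)$, for $1\le m\le n$, the control equals $a(s_m)$, where
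\[
\varphi_{mj}=2^{m/2}k_j\cdot Z_{t_{m-1}}+\vartheta_{mj}\pmod{2\pi},\qquad
s_{mj}=-\operatorname{sign}\cos\varphi_{mj},
\]
with the convention $\operatorname{sign}0=1$. On $[t_n,1]$ it equals $a_0$. This control is admissible for each value of $\vartheta$.

Conditionally on $B$, $\xi$ and the phases of the levels below $m$, the vector $(\varphi_{mj})_j$ is uniform on its torus. By induction, all the $\varphi_{mj}$ are independent, uniform, and independent of $(B,\xi)$. The path of $Z$ is a function of $B$ and of the signs. In particular, given the signs, or given all the $\varphi_{mj}$, it is Gaussian with independent increments. Put
\[
\bar Z=Z_1+\sqrt\delta\,\xi,\qquad G_m=2^{m/2}(\bar Z-Z_{t_{m-1}}),
\]
so that
\begin{equation}\label{eq:level}
\Phi_m(\bar Z)=\sum_j\varpi_j\cos(\varphi_{mj}+k_j\cdot G_m).
\end{equation}

\medskip\noindent\emph{Step 2: the first moment.}
Given the signs and $(B,\xi)$, the variables $\cos\varphi_{mj}$ and $\sin\varphi_{mj}$ have means $-\frac2\pi s_{mj}$ and $0$. Hence
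\[
\E\cos(\varphi_{mj}+k_j\cdot G_m)=\tfrac2\pi\,\E\big[-s_{mj}\cos(k_j\cdot G_m)\big].
\]
Given the signs, $k_j\cdot G_m$ is Gaussian. By Lemma~\ref{lem:bands}(ii), its mean $x$ satisfies $x^2\le\kappa2^{-m}\varpi_j^2$, and its variance is
\[
v=1+\varpi_js_{mj}+v',\qquad
v'=\sum_{m<m'\le n}2^{m-m'}(1+\varpi_js_{m'j})+2^{m-n+1}.
\]
Here $v'$ is independent of $s_{mj}$, and $\E v'=1+2^{m-n}$. Using $1-\cos x\le x^2/2$ and then Jensen's inequality, we find
\begin{align*}
\E\big[-s_{mj}\cos(k_j\cdot G_m)\big]
&=\E\big[-s_{mj}e^{-v/2}\cos x\big]\\
&\ge e^{-1/2}\sinh(\varpi_j/2)\,\E e^{-v'/2}-\tfrac12\kappa2^{-m}\varpi_j^2\\
&\ge\frac{\varpi_j}{2e}\big(1-2^{m-n-1}-e\kappa2^{-m}\big).
\end{align*}
Summing over $j$ and $m$ gives
\begin{equation}\label{eq:first}
\E\,\Phi(\bar Z)\ge\frac{\Delta_*}{\pi e}\,(n-4\kappa).
\end{equation}

\medskip\noindent\emph{Step 3: the second moment.}
Fix $m$ and let $\ell=1+\delta-t_{m-1}$. Extend the coefficients of $Z$ by $c=I$ and $\beta=0$ on $[1,1+\delta]$. Given $\varphi=(\varphi_{m'j})$, the vector $\bar Z-Z_{t_{m-1}}$ is Gaussian with mean $\int\beta\,dt$ and covariance $\int c\,dt$, where the integrals are over $[t_{m-1},1+\delta]$. Its relative entropy with respect to $\mathcal N(0,\ell I)$ is
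\[
\frac12S\Big(\frac1\ell\int c\,dt\Big)+\frac1{2\ell}\Big|\int\beta\,dt\Big|^2
\le\frac1{2\ell}\int\big(S(c)+|\beta|^2\big)\,dt\le\frac{K_1}2 .
\]
We used the convexity of $S$ and the fact that $\beta$ vanishes outside $[0,1]$. Thus the law of $(\varphi,G_m)$ has relative entropy at most $K_1/2$ with respect to a law $\mathbb Q$ under which $\varphi$ is uniform and independent of $G_m$.

Let $X$ denote the right-hand side of \eqref{eq:level}. Then $\E^{\mathbb Q}e^{xX}\le e^{x^2\Delta_*/4}$ for all real $x$. Averaging over $x\sim\mathcal N(0,1/\Delta_*)$ gives $\E^{\mathbb Q}e^{X^2/(2\Delta_*)}\le\sqrt2$. The entropy inequality now yields
\[
\frac{\E X^2}{2\Delta_*}\le\frac{K_1}2+\log\sqrt2 .
\]
By Minkowski's inequality,
\begin{equation}\label{eq:second}
\E\,\Phi(\bar Z)^2\le n^2\Delta_*(1+K_1).
\end{equation}

Finally, the Cauchy--Schwarz inequality gives
\[
\E\,\Phi(\bar Z)\le\theta n\Delta_*+\big(\E\,\Phi(\bar Z)^2\big)^{1/2}\,\Pp(\bar Z\in E)^{1/2}.
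\]
For $n\ge C_\kappa$, it follows from \eqref{eq:first} and \eqref{eq:second} that
\[
\Pp(\bar Z\in E)\ge\frac14\Big(\frac1{\pi e}-\theta\Big)^2\frac{\Delta_*}{1+K_1}.
\]
The right-hand side is at least $1/C_\kappa$, by Lemma~\ref{lem:bands}(i) and $\Delta\ge1$.
\end{proof}

\subsection{Hidden payoffs}

For a Borel set $E\subset\R^d$ and $\delta\in(0,1]$, define
\[
h(t,z)=\gamma\big(\{x:z+\sqrt{1+\delta-t}\,x\in E\}\big),\qquad(t,z)\in[0,1]\times\R^d .
\]
Cutting off $\log h$, rather than $h$, produces a candidate whose residual is bounded uniformly in $d$ and $\Delta$.

\begin{lemma}\label{lem:candidate}
There is a constant $C^\circ$, depending only on $\kappa$, with the following property. Let $L\ge1+\Delta$, and let $M$ be larger than a constant depending only on the model. For all $E$ and $\delta$, there is a matched pair $(g,w)$ with $w\in\mathcal C_c^\infty([0,T]\times\R^d)$, $w(0,\cdot)=0$ and $|R_w|\le1$, such that, in the variables \eqref{eq:normalized}:
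\begin{enumerate}[label=\textup{(\roman*)}]
\item the support of $w$ is contained in $\{h\ge e^{-2L}\}$;
\item $0\le e^{-rT}g\le\delta/C^\circ$, with equality on the right wherever $h(1,z)\ge e^{-L}$ and $|z|\le M$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{app} for the proof, which gives an explicit formula for $w$.

\begin{proposition}[Hidden payoffs]\label{prop:hidden}
Assume $\Delta\ge1$. Let $n\ge C_\kappa$ be an integer and $\delta=2^{-n}$. There is a random matched pair $(g,w)$ such that, almost surely,
\[
w\in\mathcal C_c^\infty([0,T]\times\R^d),\qquad w(0,\cdot)=0,\qquad|R_w|\le1,\qquad W_0\ge\delta/C_\kappa ,
\]
and such that, for every $(t,y)$,
\begin{equation}\label{eq:hidden}
\Pp\big((t,y)\in\supp w\big)\le C_\kappa\,e^{2\Delta}\,\delta^{\Delta_*/51}.
\end{equation}
\end{proposition}

\begin{proof}
Take $E$ and $\alpha$ from Proposition~\ref{prop:target}. There is $\pi_0\in(0,1]$, depending only on $\kappa$, such that $\E\,h(1,Z_1^\alpha)\ge\pi_0$. Hence $h(1,Z_1^\alpha)\ge\pi_0/2$ with probability at least $\pi_0/2$.

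Apply Lemma~\ref{lem:candidate} with $L=1+\Delta+\log(2/\pi_0)$, and with $M$ so large that $\Pp(|Z_1^\alpha|>M)\le\pi_0/4$. The variable
\[
P(\vartheta)=\E\big[e^{-rT}g(e^{Y_T^\alpha})\,\big|\,\vartheta\big]
\]
is at most $W_0$, takes values in $[0,\delta/C^\circ]$, and has mean at least $\pi_0\delta/(4C^\circ)$. The event $\{P(\vartheta)\ge\pi_0\delta/(8C^\circ)\}$ therefore has probability at least $\pi_0/8$.

For fixed $(t,z)$, Fubini's theorem gives $\E\,h(t,z)\le\delta^{\Delta_*/51}$. By Markov's inequality, a fixed point belongs to $\supp w$ with probability at most $e^{2L}\delta^{\Delta_*/51}$. Conditioning $\vartheta$ on the event above multiplies this bound by at most $8/\pi_0$, which proves \eqref{eq:hidden}.
\end{proof}

\subsection{The critical exponents}

Let $p^\star_R$ be the infimum of the exponents $p\ge1$ for which there are a probability measure $\nu$ on $[0,T)\times\R^d$ and a constant $C$ such that
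\begin{equation}\label{eq:pR}
W_0-w(0,y_0)\le C\|R_w\|_{L^p(\nu)}\qquad\text{for all matched pairs }(g,w).
\end{equation}
Define $p^\star_\Gamma$ in the same way from the inequality
\begin{equation}\label{eq:pG}
\mathcal D(w)-W_0\le C\|\Gamma_w-\Gamma_W\|_{L^p(\nu)}\qquad\text{for all payoffs and candidates}.
\end{equation}
In both definitions, $\nu$ and $C$ may depend on the model in an arbitrary way.

\begin{theorem}[Critical exponents]\label{thm:exponent}
Under \textup{(H1)} and \textup{(H2)}, each $p^\star\in\{p^\star_R,p^\star_\Gamma\}$ satisfies
\[
\max\Big\{1,\frac\Delta{102}\Big\}\le\max\Big\{1,\frac{\Delta_*}{51}\Big\}\le p^\star\le p(K_\infty)\le C_\kappa(1+\Delta).
\]
The lower bound on $p_\Gamma^\star$ remains true if \eqref{eq:pG} is required only for $g=0$.
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:sampled} with $\eta$ large, Lemma~\ref{lem:bands}(i) and \eqref{eq:pK}. For the lower bounds, we may assume $\Delta\ge1$.

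Suppose that \eqref{eq:pR} holds for the pairs of Proposition~\ref{prop:hidden}. Raise it to the power $p$ and take expectations. This gives
\[
(\delta/C_\kappa)^p\le C^p\,\E\,\nu(\supp w)\le C^pC_\kappa e^{2\Delta}\delta^{\Delta_*/51}.
\]
Letting $\delta\downarrow0$ shows that $p\ge\Delta_*/51$.

Suppose next that \eqref{eq:pG} holds for $g=0$, in which case $W=0$. Since $\Delta>0$, there is a unit vector $v$ such that $a\mapsto v^\top aa^\top v$ has oscillation $o_v>0$ on $A$. Let $f\ge0$ belong to $\mathcal C_c^\infty([0,T]\times\R^d)$, and consider the four candidates
\[
\pm k^{-2}f(t,y)\cos(k\,v\cdot y),\qquad\pm k^{-2}f(t,y)\sin(k\,v\cdot y).
\]
Up to uniform errors $O(1/k)$, their Gammas are $\mp\frac12f\cos(k\,v\cdot y)\,vv^\top$ and $\mp\frac12f\sin(k\,v\cdot y)\,vv^\top$. For any candidate, $F(w)+F(-w)$ is the oscillation of $a\mapsto\Tr[\Gamma_waa^\top]$ on $A$. Since $|\cos|+|\sin|\ge1$, the four penalties add up to at least $\frac12o_vf-O(1/k)$, whatever the control. Adding the four instances of \eqref{eq:pG} and letting $k\to\infty$, we obtain
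\[
\sup_\alpha\int f\,d\mu^\alpha\le C'\|f\|_{L^p(\nu)},
\]
with $C'$ independent of $f$. By uniform approximation, this holds for every continuous $f\ge0$ with compact support. Taking $f=|R_w|$ and using \eqref{eq:source}, we recover \eqref{eq:pR} for the pairs of Proposition~\ref{prop:hidden}. Hence $p\ge\Delta_*/51$ again.
\end{proof}

\subsection{The number of queries}

We now allow the evaluation points to be chosen adaptively. Consider randomized algorithms that know the model and access a matched pair only through queries. A query at $(t,y)\in[0,T]\times\R^d$ returns the value of $w$ and all the derivatives of $w$ that exist at that point. Queries at $t=T$ give access to the payoff.

An algorithm with output $\widehat U$ is a \emph{$\tau$-certificate} if, for every matched pair with $|R_w|\le1$,
\[
\Pp(\widehat U\ge W_0)\ge\tfrac23,\qquad\text{and}\qquad
\Pp\big(\widehat U\le w(0,y_0)+\tau\big)\ge\tfrac23\quad\text{whenever }R_w\equiv0 .
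\]
The second condition only asks that exact solutions be recognized. Let $\mathsf N(\tau)$ be the smallest worst-case number of queries of a $\tau$-certificate.

\begin{theorem}[Cost of certification]\label{thm:queries}
Under \textup{(H1)} and \textup{(H2)}, there is $\tau_0\in(0,1)$, depending only on $\kappa$, such that for all $\tau\in(0,\tau_0]$,
\[
\tau^{-\max(1,\Delta)/104}\le\mathsf N(\tau)\le\tau^{-3p(K_1)}\le\tau^{-C_\kappa(1+\Delta)} .
\]
The upper bound is achieved with independent samples from the Black--Scholes law $\nu_0$.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Take $\eta=1$ and $p=2p(K_1)$, so that $C_p\le4e<11$. Put $s=(\tau/11)^p$ and draw $\lceil2/s\rceil$ independent points from $\nu_0$. Let $m$ be the largest value of $R_w^+$ at these points, and return
\[
\widehat U=w(0,y_0)+m+\tau .
\]
If $R_w\equiv0$, then $\widehat U=w(0,y_0)+\tau$. In general, choose a quantile $x$ with $\nu_0(R_w>x)\le s\le\nu_0(R_w\ge x)$. With probability at least $1-e^{-2}>2/3$, some sample point lies in $\{R_w\ge x\}$, and then $\nu_0(R_w>m)\le s$. Since $(R_w-m)^+\le\mathbf 1_{\{R_w>m\}}$, inequality \eqref{eq:sampled} gives $W_0\le\widehat U$ on this event. The number of queries, including the one at $(0,y_0)$, is at most $3(11/\tau)^p$. This is at most $\tau^{-3p(K_1)}$ when $\tau\le1/363$.

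\medskip\noindent\emph{Lower bound.}
Suppose that a random matched pair satisfies $|R_w|\le1$ and $W_0>\tau$ almost surely, and that each fixed point lies in $\supp w$ with probability at most $\pi_1$. Run a $\tau$-certificate with $N$ queries on the pair $(0,0)$. It returns $\widehat U\le\tau$ with probability at least $2/3$. With the same random seed, the run on the random pair is identical unless one of these queries lies in $\supp w$. That event has probability at most $N\pi_1$. On the random pair, the output $\widehat U\le\tau$ has probability at most $1/3$. Hence
\begin{equation}\label{eq:needle}
\mathsf N(\tau)\ge1/(3\pi_1).
\end{equation}

If $\Delta\ge1$, apply Proposition~\ref{prop:hidden} with the smallest $\delta=2^{-n}$ for which its lower bound on $W_0$ exceeds $\tau$. For $\tau_0$ small, this choice is allowed and $\delta\le C_\kappa\tau$. Since $\Delta_*\ge\Delta/2\ge1/2$, inequalities \eqref{eq:hidden} and \eqref{eq:needle} give, after decreasing $\tau_0$,
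\[
\mathsf N(\tau)\ge e^{-C_\kappa\Delta_*}\tau^{-\Delta_*/51}\ge\tau^{-\Delta_*/52}\ge\tau^{-\Delta/104}.
\]

If $\Delta<1$, apply Lemma~\ref{lem:candidate} with $L=2$ and $E=\{z:|z_1-\vartheta|\le\sqrt\delta\}$, where $\vartheta$ is uniform on $[0,1]$. Then $\E\,h(t,z)\le2\sqrt\delta$, so we may take $\pi_1=2e^4\sqrt\delta$. On $E$ we have $h(1,z)\ge\Pp(0\le\xi_1\le2)>e^{-2}$. For $M$ large, the constant control $a_0$ therefore gives $W_0\ge\delta^{3/2}/C_\kappa$. Choosing $\delta$ of order $\tau^{2/3}$ in \eqref{eq:needle}, we get $\mathsf N(\tau)\ge\tau^{-1/3}/C_\kappa$. This is at least $\tau^{-1/104}$ for $\tau_0$ small.
\end{proof}

\begin{remark}
The lower bound uses black-box access to the payoff. It does not exclude cheaper certificates for a payoff of known structure, such as a function of one geometric average.
\end{remark}

\section{Uncorrelated assets}\label{sec:example}

Assume that all correlations are fixed at zero and that $\sigma^i_{\max}\le\sqrt5\,\sigma^i_{\min}$, which means $\omega_i\le2/3$. Since $x-\log(1+x)\le x^2$ for $|x|\le2/3$, the midpoint model has $K_\infty\le\Delta=\Delta_*$. Theorem~\ref{thm:exponent} then holds with absolute constants:
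\[
\frac\Delta{51}\le p^\star\le p(\Delta)\le1+\sqrt{2\Delta}+\Delta .
\]
In particular, the mean square of the residual under $\nu_0$ gives a bound of the form \eqref{eq:pR} when $\Delta<1-\log2$. No fixed sampling law gives such a bound with $p=2$ when $\Delta>102$. The same holds for the mean-square Gamma error in \eqref{eq:pG}. For bands of equal relative half-width $\omega$, the transition therefore occurs at $\omega$ of order $d^{-1/2}$.

The five-dimensional experiment of \cite[Section~5.2]{ACLLS} has $T=1$ and volatilities in $[0.1,0.2]$. Take the reference variance $0.0216$ for each asset. Evaluating the convex function that defines $K_1$ at the ends of the variance band gives $K_1<1.2$, and hence $p(K_1)<3.44$. Proposition~\ref{prop:sampled} with $p=4$ then yields, for every matched pair,
\[
W_0\le w(0,y_0)+16\,\|R_w^+\|_{L^4(\nu_0)} .
\]
With the same bands in dimension $d$, we have $\Delta=0.36\,d$, while $\kappa$ does not depend on $d$. The critical exponents grow linearly in $d$ and exceed $2$ for $d\ge284$. At any fixed and sufficiently small tolerance, black-box certification requires exponentially many queries in $d$.

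\begin{thebibliography}{99}

\bibitem{ACLLS}
L.~A. Abbas-Turki, J.-F. Chassagneux, J.-P. Lemor, G.~Loeper and S.~Sananes.
A posteriori error bounds for the Uncertain Volatility Model.
arXiv:2610.06495, 2026.

\bibitem{ALP95}
M.~Avellaneda, A.~Levy and A.~Par\'as.
Pricing and hedging derivative securities in markets with uncertain volatilities.
\emph{Appl. Math. Finance} 2, 1995.

\bibitem{BdF26}
P.~Bank and F.~de Feo.
Duality methods in stochastic optimal control.
arXiv:2602.17823, 2026.

\bibitem{CM10}
L.~A. Caffarelli and R.~J. McCann.
Free boundaries in optimal transport and Monge--Amp\`ere obstacle problems.
\emph{Ann. of Math.} 171, 2010.

\bibitem{CTW26}
S.~Chen, N.~S. Trudinger and X.-J. Wang.
Sharp maximum estimates for linear uniformly elliptic equations with measurable coefficients.
arXiv:2610.23596, 2026.

\bibitem{DMSV16}
G.~De Philippis, A.~R. M\'esz\'aros, F.~Santambrogio and B.~Velichkov.
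BV estimates in optimal transportation and applications.
\emph{Arch. Ration. Mech. Anal.} 219, 2016.

\bibitem{FK81}
E.~B. Fabes and C.~E. Kenig.
Examples of singular parabolic measures and singular transition probability densities.
\emph{Duke Math. J.} 48, 1981.

\bibitem{FS84}
E.~B. Fabes and D.~W. Stroock.
The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations.
\emph{Duke Math. J.} 51, 1984.

\bibitem{Gan91}
N.~Gantert.
\emph{Einige grosse Abweichungen der Brownschen Bewegung}.
Dissertation, Universit\"at Bonn, 1991.

\bibitem{Geh73}
F.~W. Gehring.
The $L^p$-integrability of the partial derivatives of a quasiconformal mapping.
\emph{Acta Math.} 130, 1973.

\bibitem{HLR16}
P.~Henry-Labord\`ere, C.~Litterer and Z.~Ren.
A dual algorithm for stochastic control problems: applications to uncertain volatility models and CVA.
\emph{SIAM J. Financial Math.} 7, 2016.

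\bibitem{HW26}
J.-Y. Hung and N.~Wu.
Sharp $L^q$ estimate of adjoint problem and Pucci conjecture.
arXiv:2610.19633, 2026.

\bibitem{Kry80}
N.~V. Krylov.
\emph{Controlled Diffusion Processes}.
Springer, 1980.

\bibitem{MPS00}
A.~Maugeri, D.~K. Palagachev and L.~G. Softova.
\emph{Elliptic and Parabolic Equations with Discontinuous Coefficients}.
Wiley-VCH, 2000.

\bibitem{McC97}
R.~J. McCann.
A convexity principle for interacting gases.
\emph{Adv. Math.} 128, 1997.

\bibitem{OSS26}
Y.~Ouyang, D.~Spector and C.~B. Stockdale.
A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform on $\R^n$.
arXiv:2608.18068, 2026.

\bibitem{Vil09}
C.~Villani.
\emph{Optimal Transport: Old and New}.
Springer, 2009.

\end{thebibliography}

\appendix
\section{Technical proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:bands}]
Consider the box of symmetric matrices with unit diagonal whose other entries respect the correlation bounds. Its positive semidefinite elements form a nonempty closed subset. By (H2) they are all positive definite, so this subset is also relatively open. Since the box is connected, every matrix in it is an admissible correlation matrix. In particular, the midpoint model $(\sigma_0,\rho_0)$ is admissible.

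(i) The bounds on $c(a)$ follow from the definition of $\kappa$. Write $Taa^\top=D\rho D$ with $D=\sqrt T\diag(\sigma)$, and define $D_0$ likewise. The operator norms of $D$ and $D^{-1}$ are at most $\sqrt\kappa$, so that of $\rho$ is at most $\kappa^2$. Moreover, $|\sigma^i-\sigma_0^i|\le\omega_i\sigma_0^i$. Hence
\[
\|D-D_0\|_F^2\le\kappa\Delta_\sigma,\qquad\|\rho-\rho_0\|_F^2\le2\Delta_\rho ,
\]
and therefore $\|T(aa^\top-\Sigma_0)\|_F^2\le C_\kappa\Delta$. This bounds $\|c(a)-I\|_F^2$ and $|\beta(a)|^2$. Finally, $S(c)\le C_\kappa\|c-I\|_F^2$ whenever $c\ge\kappa^{-2}I$.

(ii) For $v\ne0$, the unit vector $k=\Sigma_0^{1/2}v/|\Sigma_0^{1/2}v|$ satisfies
\[
k^\top c(a)k=\frac{v^\top aa^\top v}{v^\top\Sigma_0v},\qquad
k\cdot\beta(a)=\frac{\sqrt T\,v\cdot(b(a)-b(a_0))}{|\Sigma_0^{1/2}v|}.
\]
Suppose that $\Delta_*=\Delta_\sigma$. Index the family by the assets, with $v_i=e_i$ and $\varpi_i=\omega_i$. Let $a(s)$ have correlations $\rho_0$ and variances $(\sigma_0^i)^2(1+\omega_is_i)$. Then $k_i^\top c\,k_i=1+\omega_is_i$ and $|k_i\cdot\beta|=\frac12\sqrt T\sigma_0^i\omega_i\le\frac12\sqrt\kappa\,\omega_i$.

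Otherwise, index the family by the pairs $i<j$, with $\varpi_{ij}=\omega_{ij}$. Choose signs $\epsilon_{ij}$ such that $\epsilon_{ij}\rho_0^{ij}=-|\rho_0^{ij}|$, and set $v_{ij}=e_i/\sigma_0^i+\epsilon_{ij}e_j/\sigma_0^j$. Let $a(s)$ have volatilities $\sigma_0$ and correlations
\[
\rho^{ij}=\rho_0^{ij}+\epsilon_{ij}\big(1-|\rho_0^{ij}|\big)\omega_{ij}s_{ij},
\]
which lie in the box. Then $\beta=0$ and $v_{ij}^\top aa^\top v_{ij}=2(1-|\rho_0^{ij}|)(1+\omega_{ij}s_{ij})$. Since $v_{ij}^\top\Sigma_0v_{ij}=2(1-|\rho_0^{ij}|)>0$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:candidate}]
Let
\[
\mathcal L^a=\partial_t+\beta(a)\cdot\nabla+\tfrac12\Tr[c(a)\nabla^2].
\]
If $w=e^{rTt}u(t,z)$ in the variables \eqref{eq:normalized}, then $R_w=\max_{a\in A}\mathcal L^au$.

Fix a smooth function $\zeta:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\Theta(x)=\zeta(-L^{-1}\log x)$ and $\Theta(0)=0$. This function is smooth on $[0,1]$, and $|x\Theta'(x)|+|x^2\Theta''(x)|\le C/L$ for an absolute constant $C$. Since $\partial_th+\frac12\Tr\nabla^2h=0$, we have, with $c=c(a)$ and $\beta=\beta(a)$,
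\begin{equation}\label{eq:chain}
\mathcal L^a\Theta(h)=\Theta'(h)\Big(\beta\cdot\nabla h+\tfrac12\Tr[(c-I)\nabla^2h]\Big)+\tfrac12\Theta''(h)\,\nabla h^\top c\,\nabla h .
\end{equation}

This expression vanishes unless $h(t,z)\ge e^{-2L}$. At such a point, let $\ell=1+\delta-t\ge\delta$, and let $\widetilde\E$ denote expectation conditionally on $\{z+\sqrt\ell\,\xi\in E\}$. Differentiating the Gaussian kernel gives
\[
\frac{\nabla h}h=\frac{\widetilde\E\,\xi}{\sqrt\ell},\qquad
\frac{\nabla^2h}h=\frac{\widetilde\E[\xi\xi^\top-I]}\ell .
\]
By Jensen's inequality, $\widetilde\E X\le\log\E e^X+2L$ for every integrable function $X$ of $\xi$. The choice $X=\xi\cdot\widetilde\E\,\xi$ gives $|\widetilde\E\,\xi|^2\le4L$. Next take $X=\xi^\top N\xi-\Tr N$, with $N=\pm(c-I)/(4\kappa^2)$. By Lemma~\ref{lem:bands}(i), the eigenvalues $x_i$ of $N$ lie in $[-\frac14,\frac14]$, and
\[
\log\E e^X=\sum_i\big(-\tfrac12\log(1-2x_i)-x_i\big)\le2\|N\|_F^2\le C_\kappa\Delta .
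\]
Since $\Delta\le L$ and $|\beta|^2\le C_\kappa\Delta$, we conclude that
\[
\frac{|\beta\cdot\nabla h|}h+\frac{|\Tr[(c-I)\nabla^2h]|}h+\frac{|\nabla h|^2}{h^2}\le\frac{C_\kappa L}\delta .
\]
Inserting this in \eqref{eq:chain} gives $|\mathcal L^a\Theta(h)|\le C_\kappa/\delta$ everywhere. We also have $|\nabla\Theta(h)|\le C_\kappa/\sqrt\delta$.

Now set
\[
u(t,z)=\delta\,t\,\Theta(h(t,z))\,\zeta(|z|^2/M^2).
\]
The terms of $\mathcal L^au$ that contain a derivative of the last factor tend to zero as $M\to\infty$, uniformly in $(t,z)$, $a$, $E$, $L$ and $\delta$. For $M$ large, we thus have $|\mathcal L^au|\le C^\circ$ for all $a\in A$, where $C^\circ$ depends only on $\kappa$. The candidate $w=e^{rTt}u/C^\circ$ and the payoff $g(x)=w(T,\log x)$ are smooth and compactly supported, and they have all the stated properties.
\end{proof}

\end{document}
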